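# On the exceptional directions of an interior random convex hull

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $K_n$ be the convex hull of the first $n$ terms of an i.i.d. sequence in a convex body $K$, and let $M_n(u)$ be the gap between $K$ and $K_n$ in direction $u$. For uniform samples from a smooth, positively curved planar body, the limit law of Bräker, Hsing and Bingham places the Hausdorff distance $\max_uM_n(u)$ at $(c_0\log n/n)^{2/3}$. We determine how far this can be improved if each direction is followed as $n$ grows. For such bodies, almost surely,
$$\sup_u\liminf_n n^{2/3}M_n(u)=c_0^{2/3},$$
so the logarithm disappears and the constant is unchanged. We also find the exact lower bound for the upper limit, through a zero of a confluent hypergeometric function, and the Hausdorff dimension of the set of directions whose normalized error has its limit points in a given interval. These results hold in every dimension, for $C^2$ boundaries of positive curvature and densities with power behaviour at the boundary. For uniform samples from an arbitrary convex body, with the error measured by cap volume, both extremal constants are determined by one geometric exponent.

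*Keywords:* Convex hull; Hausdorff metric; moving boundary; exceptional direction; slow point; random covering; polygon

AMS Subject Classification: Primary 60D05; Secondary 52A22, 28A78

## 1. Introduction

When a convex set is estimated from observations that arrive one at a time, the direction of largest error keeps changing. It is natural to ask whether some direction is estimated badly at all large sample sizes, and whether some direction is estimated well at all of them.

Let $K\subset\mathbb R^d$, $d\ge2$, be a convex body with support function $h_K$, and let $\mathbb S$ be the unit sphere. Let $X_1,X_2,\dots$ be i.i.d. with law $\mu$ and density $f$ on $K$, and let $K_n$ be the convex hull of $X_1,\dots,X_n$. For $u\in\mathbb S$ put
$$\ell_u(x)=h_K(u)-\langle x,u\rangle,\qquad M_n(u)=\min_{i\le n}\ell_u(X_i).$$
The Hausdorff distance between $K$ and $K_n$ is $\Delta_n=\max_uM_n(u)$. With $F_u(h)=\mu\{\ell_u\le h\}$, the mass of the empty cap in direction $u$ is $U_n(u)=F_u(M_n(u))$.

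In a fixed direction, $nU_n(u)$ has lower limit $0$ and upper limit $\infty$ almost surely. Our subject is the random sets
$$\mathcal E(a,b)=\Big\{u\in\mathbb S:\ a\le\liminf_n nU_n(u)\le\limsup_n nU_n(u)\le b\Big\},\qquad 0\le a<b\le\infty .$$

Bräker, Hsing and Bingham (1998) obtained limit laws for $\Delta_n$ in the plane, for smooth bodies and for polygons. They also gave a version in which $M_n$ is compared with a direction-dependent 'moving boundary'. For rates and deviation bounds see Dümbgen and Walther (1996) and Brunel (2019). For samples on the boundary see Prochno *et al.* (2024) and Sonnleitner (2025). These papers concern the worst direction at each sample size. We know of no earlier study of the sets $\mathcal E(a,b)$ for interior samples.

The closest earlier work lies elsewhere. The case $b=\infty$ is a relative of Dvoretzky's covering problem (Shepp 1972; Kahane 1985), and for the disc it is a problem of covering a circle by random arcs. Our second moment method descends from that theory. The case $a=0$ is a relative of the uniform covering problem, for which Koivusalo, Liao and Persson (2021) and Hu, Li and Wang (2026) gave upper and lower dimension bounds. The model for our dimension formula is the theory of Brownian slow points (Davis 1983; Greenwood and Perkins 1983; Perkins 1983), where a principal eigenvalue plays the same part. For general bodies we use the law of a selected exceptional point as a test measure, a device familiar from Benjamini, Pemantle and Peres (1995), and a packing argument of the kind used by Bárány and Larman (1988).

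Section 2 states Theorems 1 and 2, for smooth bodies, and gives examples. Section 3 states Theorem 3, for arbitrary bodies, and proves its geometric part. The probabilistic arguments for all three theorems are in Section 4. Throughout, $c$ and $C$ are positive constants that may change from line to line.

## 2. Exceptional directions – the smooth case

Let $z(u)$ be the boundary point with outer normal $u$. In this section we assume the following.

**(S)** The boundary $\partial K$ is $C^2$, with Gauss curvature $\kappa(u)>0$ at $z(u)$. For some $\alpha>-1$ and some continuous $g>0$, we have $f(z(u)-ru)/r^\alpha\to g(u)$ as $r\downarrow0$, uniformly in $u$.

Write
$$\gamma=\frac1{d+1+2\alpha},\qquad D=(d-1)\gamma\in(0,1),\qquad c_0(u)=\frac{D\,\Gamma(\alpha+\frac{d+3}2)}{(2\pi)^{(d-1)/2}\,\Gamma(\alpha+1)}\cdot\frac{\sqrt{\kappa(u)}}{g(u)},$$
and $c_0=\max_uc_0(u)$. Then, uniformly in $u$,
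$$F_u(h)\sim D\,h^{1/(2\gamma)}/c_0(u)\qquad(h\downarrow0).\tag{1}$$
To see this, write points near $z(u)$ as $z(u')-ru'$, and let $y$ be the tangential part of $z(u')-z(u)$. The volume element is $(1+o(1))\,dy\,dr$. Also $\ell_u=(1+o(1))(r+\frac12Q_u(y))$, where $Q_u$ is the second fundamental form. Both estimates are uniform by compactness. Integrating $g(u)r^\alpha$ over $\{r>0,\ r+\frac12Q_u(y)\le h\}$ gives (1).

For $0<\theta<1$, let $\beta(\theta)$ be the unique positive solution $b$ of
$$\sum_{k=1}^\infty\frac{b^k}{k!\,(k-\theta)}=\frac1\theta ,\tag{2}$$
that is, the positive zero of ${}_1F_1(-\theta;1-\theta;\cdot)$. The function $\beta$ decreases strictly from $\infty$ to $0$. Put $\beta(0)=\infty$.

**Theorem 1.** *Suppose (S) holds. Then, almost surely,*
$$\max_u\ \liminf_{n\to\infty}\frac{M_n(u)}{(c_0(u)/n)^{2\gamma}}=1,\qquad 
\min_u\ \limsup_{n\to\infty}\frac{M_n(u)}{(c_0(u)/n)^{2\gamma}}=\Big(\frac{\beta(D)}D\Big)^{2\gamma},$$
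*and each extremum is attained on a dense set of directions. In particular,*
$$\sup_u\liminf_{n\to\infty} n^{2\gamma}M_n(u)=c_0^{2\gamma}.$$

**Remark.** For $d=2$, the quantities $\gamma$, $c_0(u)$ and $c_0$ are those of Bräker, Hsing and Bingham (1998). Under their hypotheses $\Delta_n/(c_0\log n/n)^{2\gamma}\to1$ in probability, and their moving boundary is asymptotic to $(c_0(u)\log n/n)^{2\gamma}$. Suppose one asks only that every direction lie below the boundary infinitely often. Theorem 1 says that $\log n$ can then be replaced by any constant greater than $1$, and by no constant less than $1$. If $\log n$ is replaced by a constant less than $\beta(D)/D$, not even one direction stays below the boundary for all large $n$.

**Example 1.** For the uniform law on the unit disc, $\gamma=D=1/3$, $c_0=\pi/(4\sqrt2)$ and $\beta(1/3)\approx1.429$. Hence
$$\max_u\liminf_n n^{2/3}M_n(u)\approx0.676,\qquad \min_u\limsup_n n^{2/3}M_n(u)\approx1.783 .$$

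**Example 2.** For the uniform law inside an ellipse with major half-axis $R$,
$$\sup_u\liminf_n n^{2/3}M_n(u)=R\,\big(\pi/(4\sqrt2)\big)^{2/3}.$$

**Moving boundaries on both sides.** Theorem 1 is a consequence of a result about all the sets $\mathcal E(a,b)$. For $0<a<b<\infty$, let $\theta(a,b)$ be the unique positive zero (see Lemma 2) of
$$H(\theta;a,b)=(\theta-a)\int_a^by^{-1-\theta}e^y\,dy-a^{-\theta}e^a .\tag{3}$$
For $0<b<\infty$, let $\theta(0,b)$ be the solution $\theta\in(0,1)$ of (2). Finally, let $\theta(a,\infty)=a$.

**Theorem 2.** *Suppose (S) holds, and fix $0\le a<b\le\infty$. If $\theta(a,b)>D$, then $\mathcal E(a,b)$ is almost surely empty. If $\theta(a,b)\le D$, then almost surely $\mathcal E(a,b)$ is dense in $\mathbb S$ and*
$$\dim_H\mathcal E(a,b)=d-1-\theta(a,b)/\gamma .$$

In Example 1, for instance, the directions with $\liminf n^{2/3}M_n(u)\ge x\,c_0^{2/3}$ have dimension $1-x^{3/2}$ for $0\le x\le1$.

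## 3. Exceptional directions – polygons and general bodies

For an irregular body, the Euclidean distance between two directions says little about the dependence between their errors. We use the overlap of their caps instead. The notation in the next two paragraphs applies to any density.

Let $V_u(x)=F_u(\ell_u(x))$. This function is continuous on $\mathbb S\times K$, the variable $V_u(X_1)$ is uniform on $[0,1]$, and $U_n(u)=\min_{i\le n}V_u(X_i)$. For $v>0$ put $\mathcal C_u(v)=\{x\in K:V_u(x)\le v\}$ and
$$\omega_v(u,u')=\frac{\mu(\mathcal C_u(v)\cap\mathcal C_{u'}(v))}v\le1,\qquad N(u,v,\eta)=\{u':\omega_v(u,u')\ge\eta\}.$$

Call $A\subset\mathbb S$ *$(\epsilon,v)$-tight* if
$$V_{u'}(x)\le(1+\epsilon)\max(V_u(x),v)\qquad\text{for all }x\in K\text{ and }u,u'\in A .$$
The closure of a tight set is tight, so we always take tight sets to be closed.

For the rest of this section, $\mu$ is uniform on an arbitrary convex body $K$. Call a probability measure $\nu$ on $\mathbb S$ *$\sigma$-diffuse* if $\nu(N(u,v,\frac12))\le Cv^\sigma$ for some $C$, all $u$ and all $v\in(0,1]$. Define
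$$D(K)=\sup\{\sigma\ge0:\text{ a $\sigma$-diffuse measure exists}\}.$$

**Theorem 3.** *Let $\mu$ be uniform on a convex body $K\subset\mathbb R^d$.*

*(i) For fixed $0\le a<b\le\infty$, the set $\mathcal E(a,b)$ is almost surely empty if $\theta(a,b)>D(K)$, and almost surely non-empty if $\theta(a,b)<D(K)$. Consequently, almost surely,*
$$\sup_u\liminf_n nU_n(u)=D(K),\qquad\inf_u\limsup_n nU_n(u)=\beta(D(K)).$$

*(ii) We have $0\le D(K)\le(d-1)/(d+1)$. Polytopes attain the lower bound, and bodies with $C^2$ boundary of positive curvature attain the upper bound. For $d=2$, every value in $[0,1/3]$ occurs.*

For general bodies we do not decide the borderline case $\theta(a,b)=D(K)$.

Thus, for uniform samples from any planar convex body, almost surely every direction satisfies
$$\liminf_n nU_n(u)\le1/3,\qquad \limsup_n nU_n(u)\ge\beta(1/3),$$
and the disc shows that both constants are best possible. For a polygon, the bound $F_u(h)\ge ch^2$ for small $h$ gives $\liminf\sqrt n\,M_n(u)=0$ in every direction. So, although $\sqrt n\,\Delta_n$ has a non-degenerate limit law, no direction keeps an error of that order.

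The proof rests on a covering lemma.

**Lemma 1.** *For each $\epsilon\in(0,1]$ there is a $C$ such that every $N(u,v,\eta)$ with $v,\eta\in(0,1]$ is covered by at most $C\eta^{-2(d+1)}$ sets that are $(\epsilon,v)$-tight.*

*Proof.* Let $\psi$ be affine, with minimum $0$ on $K$ attained at $z$. Let $\chi$ be affine and non-negative on $K$, and let $\lambda\ge1$. With level sets taken in $K$, the map $x\mapsto y=z+(x-z)/\lambda$ sends $\{\psi\le\lambda t\}$ into $\{\psi\le t\}$, and $\chi(x)\le\lambda\chi(y)$. Hence
$$\mu\{\psi\le\lambda t\}\le\lambda^d\mu\{\psi\le t\},\qquad\max_{\psi\le\lambda t}\chi\le\lambda\max_{\psi\le t}\chi .\tag{4}$$

Put $\psi_u=\ell_u/F_u^{-1}(v)$, so that $\mathcal C_u(v)=\{\psi_u\le1\}$. Let $u'\in N(u,v,\eta)$, and let $R$ be the length of the range of $\psi_{u'}$ on $\mathcal C_u(v)$. Any level section of $\psi_{u'}$ in this cap, together with a maximum point and a minimum point, spans a double cone inside the cap. Hence the density of $\psi_{u'}$ under the uniform law on the cap is at most $d/R$.

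Since $0\le\psi_{u'}\le1$ on a fraction at least $\eta$ of the cap, $R\le d/\eta$. Thus $\psi_{u'}\le\Lambda:=1+d/\eta$ on $\mathcal C_u(v)$. By symmetry, $\mathcal C_{u'}(v)\subset B:=\{\psi_u\le\Lambda\}$. By (4), $0\le\psi_{u'}\le\Lambda^2$ on $B$.

The affine functions, with the supremum norm on $B$, form a normed space of dimension $d+1$. We can therefore split $N(u,v,\eta)$ into at most $(1+4\Lambda^2/\delta)^{d+1}$ classes, within each of which $|\psi_{u'}-\psi_{u''}|\le\delta$ on $B$.

Let $u',u''$ be in one class. Then $\psi_{u''}\le1+\delta$ on $\mathcal C_{u'}(v)$. By (4), $\psi_{u''}\le(1+\delta)\max(\psi_{u'},1)$ on all of $K$, and likewise with $u',u''$ interchanged. For $x\in K$ and $\lambda=\max(\psi_{u'}(x),1)$, it follows that
$$V_{u''}(x)\le\mu\{\psi_{u''}\le(1+\delta)\lambda\}\le\mu\{\psi_{u'}\le(1+\delta)^2\lambda\}\le(1+\delta)^{2d}\max(V_{u'}(x),v).$$
Choose $\delta$ so that $(1+\delta)^{2d}=1+\epsilon$. ∎

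For $v\le\frac12$, a $(1,v)$-tight set containing $u'$ lies in $N(u',2v,\frac12)$. Hence every $\sigma$-diffuse $\nu$ satisfies
$$\nu(N(u,v,\eta))\le C\eta^{-2(d+1)}v^\sigma\qquad(0<v,\eta\le1).\tag{5}$$
For the same reason, it suffices to check the definition of diffuseness at points $u$ in the support of $\nu$.

*Proof of Theorem 3(ii).* We begin with the upper bound. By (4) and John's theorem, $\{\psi_u\le\frac12\}$ contains an ellipsoid $x_u+B_u$, with $B_u$ centred at the origin, of mass at least $(2d)^{-d}v$. So $O_u=x_u+\frac12B_u$ has mass at least $\eta v$, where $\eta=(4d)^{-d}$.

Suppose $x\in O_u\cap O_{u'}$. The set $x+\frac12B_u$ lies in $\mathcal C_u(v)$ and is symmetric about $x$. Since $\psi_{u'}\ge0$ on it, we also have $\psi_{u'}\le2\psi_{u'}(x)\le1$ on it. Hence $\omega_v(u,u')\ge\eta$.

For every convex body, the union of all caps of mass $v$ has mass $O(v^{2/(d+1)})$ (Bárány and Larman 1988; Schütt and Werner 1990). A maximal disjoint family $O_{u_1},\dots,O_{u_m}$ therefore has $m\le Cv^{-(d-1)/(d+1)}$, and the sets $N(u_i,v,\eta)$ cover $\mathbb S$. Letting $v\downarrow0$ in (5) gives $\sigma\le(d-1)/(d+1)$.

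For a $C^2$ boundary of positive curvature, Lemma 3(a) below shows that normalized surface measure on $\mathbb S$ is $(d-1)/(d+1)$-diffuse.

Next, let $A\subset\mathbb S$ be a compact subset of the relative interior of a normal cone of $K$, and fix $u\in A$. There is a $c\in(0,1)$ such that $u-cu'$ and $u'-cu$ lie in the cone for all $u'\in A$. Since $h_K$ is linear on the cone, $c\ell_{u'}\le\ell_u\le\ell_{u'}/c$ on $K$. If, say, $h=F_u^{-1}(v)\le F_{u'}^{-1}(v)$, then $\{\ell_u\le ch\}$ lies in both caps of mass $v$. So (4) gives $A\subset N(u,v,c^d)$ for every $v\le1$.

By (5), a $\sigma$-diffuse measure with $\sigma>0$ therefore vanishes on the relative interior of each normal cone. It also has no atoms. For a polytope, finitely many such relative interiors cover $\mathbb S$, so $D(K)=0$.

Finally, let $0<\delta<1$ and $r=2^{-1/\delta}$. Take the Cantor subset of $[0,1]$ obtained by repeatedly keeping the two end intervals of relative length $r$. Let $\Sigma$ be its image under $t\mapsto(\cos t,\sin t)$, and let $K$ be the convex hull of $\Sigma$. We show that $D(K)=\delta/3$.

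For $u\in\Sigma$ and $x\in K$ we have $\ell_u(x)=1-\langle x,u\rangle\ge|x-u|^2/2$. Each of the $2^k$ arcs of generation $k$ contains three points of $\Sigma$ spanning a triangle of area at least $cr^{3k}$. This triangle lies in $\{\ell_u\le r^{2k}\}$ for every $u\in\Sigma$ in that arc. Comparing also with the disc, we get
$$ch^{3/2}\le F_u(h)\le Ch^{3/2}\qquad(u\in\Sigma,\ h\le1).$$
Hence $\omega_v(u,u')=0$ for $u,u'\in\Sigma$ with $|u-u'|>Cv^{1/3}$. The measure giving mass $2^{-k}$ to each arc of generation $k$ is therefore $\delta/3$-diffuse.

Conversely, suppose $\nu$ is $\sigma$-diffuse with $\sigma>\delta/3$. The common triangles show that, for large $k$, $\Sigma$ is covered by $2^k$ sets $N(u,Cr^{3k},\eta)$ with $\eta$ fixed. So $\nu(\Sigma)\le C2^kr^{3k\sigma}\to0$. Any $u\notin\Sigma$ is normal to $K$ at an endpoint of the component of $\mathbb S\setminus\Sigma$ containing $u$. There are countably many such endpoints, and the normal cone at each is $\nu$-null by the argument above. Thus $\nu=0$, a contradiction. ∎

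## 4. Proofs of Theorems 1, 2 and 3(i)

In this section either (S) holds and $D=(d-1)\gamma$, or $\mu$ is uniform and $D=D(K)$.

Let $T_1<T_2<\cdots$ be the points of a unit Poisson process on $(0,\infty)$, independent of the sample. For $s\ge0$ define
$$Y_u(s)=e^s\min\{V_u(X_i):T_i\le e^s\},$$
where an empty minimum is $1$. This is continuous in $u$. On the event $T_n/n\to1$, which has probability one, $Y_u(s)$ and $nU_n(u)$ have the same lower and upper limits for every $u$.

For fixed $u$, the points $(r,z)=(\log T_i,T_iV_u(X_i))$ form a unit Poisson process on $\{0<z<e^r\}$. A point $(r,z)$ resets $Y_u$ to $z$ if $z<Y_u(r-)$. Since $Y_u(r-)\le e^r$, adding points above $e^r$ changes nothing.

So each $Y_u$ is a copy of one time-homogeneous Markov process $Y$, driven by a unit Poisson process on the upper half-plane. Between jumps $Y'=Y$, and from $y$ the process jumps at rate $y$ to a uniform point of $(0,y)$. We write $P_y$ for its law started at $y$. Note that $P\{Y_u(s)>y\}=e^{-y}$ for $0\le y<e^s$.

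The plan is as follows. The probability that $Y$ stays in $[a,b]$ decays at rate $\theta(a,b)$, and directions in a tight set behave alike. These two facts give the upper bounds (Proposition 1). A weighted second moment estimate (Proposition 2) then produces exceptional directions (Proposition 3).

**Proposition 1.** *If $\theta(a,b)>D$, then $\mathcal E(a,b)=\emptyset$ almost surely. If (S) holds and $\theta(a,b)\le D$, then $\dim_H\mathcal E(a,b)\le(D-\theta(a,b))/\gamma$ almost surely.*

*Proof.* We use Lemmas 2 and 3 below. We may assume $\theta(a,b)>0$. Fix $0<\theta'<\theta(a,b)$. By continuity, choose $\epsilon\in(0,1]$ with
$$\theta\big(a(1+\epsilon)^{-2},\,b(1+\epsilon)^2\big)>\theta'.$$
The set $\mathcal E(a,b)$ is covered by the compact sets
$$Z=\{u:\ a/(1+\epsilon)\le Y_u(s)\le b(1+\epsilon)\text{ for all }s\ge s_0\},\qquad s_0=1,2,\dots.$$
It suffices to treat one of them.

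Choose $c\in(0,b)$, with $c<a(1+\epsilon)^{-2}$ if $a>0$. Let $A$ be $(\epsilon,v)$-tight and fix $u_0\in A$. For $u\in A$ and $s\le\log(c/v)$,
$$Y_{u_0}(s)\le(1+\epsilon)\max(Y_u(s),c),\qquad Y_u(s)\le(1+\epsilon)\max(Y_{u_0}(s),c).$$
If $A$ meets $Z$, then $Y_{u_0}$ therefore stays in $[a(1+\epsilon)^{-2},b(1+\epsilon)^2]$ during $[s_0,\log(c/v)]$. By Lemma 2(b),
$$P\{A\cap Z\ne\emptyset\}\le Cv^{\theta'},\tag{6}$$
with $C$ independent of $A$ and $v$.

In the uniform case, suppose $P\{Z\neq\emptyset\}>0$. Let $\nu$ be the law of the lexicographically first point of $Z$, given $Z\ne\emptyset$. By (6) and Lemma 1, $\nu$ is $\theta'$-diffuse. This is impossible if $\theta'>D$.

Under (S), Lemma 3(b) covers $\mathbb S$ by $Cv^{-D}$ tight sets of diameter at most $v^\gamma$. By (6), the expected number of these that meet $Z$ is at most $Cv^{\theta'-D}$. Let $v\downarrow0$. If $\theta'>D$, then $Z$ is almost surely empty. Otherwise, Fatou's lemma shows that $Z$ has zero $p$-dimensional Hausdorff measure whenever $\gamma p>D-\theta'$. Now let $\theta'\uparrow\theta(a,b)$. ∎

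**Lemma 2.** *(a) The exponent $\theta(a,b)$ is well defined. On $\{0\le a<b<\infty\}$ it is continuous, and strictly decreasing in $b$. For $a>0$, $\theta(a,b)\to a$ as $b\to\infty$.*

*(b) For $0\le a<b\le\infty$ and $s_0\ge0$, there is a $C$ such that, for all $u$ and all $s\ge s_0$,*
$$P\{Y_u\in[a,b]\text{ throughout }[s_0,s]\}\le Ce^{-\theta(a,b)s}.$$

*(c) If $0<a<y_1<y_2<b<\infty$ and $G=[y_1,y_2]$, there is a $c>0$ such that, for all large $L$,*
$$\inf_{y\in G}P_y\{Y\in[a,b]\text{ throughout }[0,L],\ Y(L)\in G\}\ge ce^{-\theta(a,b)L}.$$

*Proof.* If $b=\infty$, the event in (b) forces $(s_0,s]\times(0,a)$ to contain no driving point, which proves (b). From now on $b<\infty$.

For $a>0$ we have $H<0$ when $0<\theta\le a$. Substituting $y=ae^x$ in (3) gives
$$a^\theta e^{-a}H=(\theta-a)\int_0^{\log(b/a)}e^{-(\theta-a)x}\,e^{a(e^x-1-x)}\,dx-1 .$$
This is positive for large $\theta$, because $e^{a(e^x-1-x)}\ge1+ax^2/2$. So $H$ has a positive zero. For $0<\theta<1$, expanding $e^y$ in (3) gives
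$$\lim_{a\downarrow0}H(\theta;a,b)=\theta b^{-\theta}\Big(\sum_{k\ge1}\frac{b^k}{k!\,(k-\theta)}-\frac1\theta\Big)=:H(\theta;0,b),$$
locally uniformly in $(\theta,b)$.

Let $a\ge0$, and let $\theta$ be any positive zero of $H(\cdot\,;a,b)$, with $\theta<1$ if $a=0$. Put
$$\phi(y)=\int_y^bz^{-1-\theta}e^z\,dz,$$
which is integrable on $(a,b)$ and vanishes at $b$. Let $\tau$ be the exit time of $Y$ from $[a,b]$. The process killed at $\tau$ has generator
$$\mathcal A\phi(y)=y\phi'(y)+\int_a^y\phi(z)\,dz-y\phi(y).$$
The derivative of $\mathcal A\phi+\theta\phi$ is $y\phi''+(1+\theta-y)\phi'=0$, and its limit as $y\downarrow a$ is $H(\theta;a,b)=0$. Thus $\mathcal A\phi=-\theta\phi$. The compensator of the sum of the absolute jumps of $\phi(Y)1_{\{\tau>\cdot\}}$ has bounded rate, even when $a=0$. So Dynkin's formula applies and gives
$$E_y[\phi(Y(s));\tau>s]=e^{-\theta s}\phi(y).\tag{7}$$

To survive for unit time from $z>b/e$, the process must jump before it reaches $b$. This has probability at most $b-z\le C\phi(z)$. For $z\le b/e$, $\phi(z)$ is bounded below. Hence $P_z\{\tau>1\}\le C\phi(z)$ for all $z$. The Markov property and (7) now give
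$$P_y\{\tau>s\}\le C\phi(y)e^{-\theta s}\qquad(s\ge1).\tag{8}$$

For $a>0$, (7) also gives $P_y\{\tau>s\}\ge e^{-\theta s}\phi(y)/\phi(a)$. So $\theta$ is the exact decay rate, and the zero of $H$ is unique. For every $a\ge0$, then, $H$ changes sign from negative to positive at $\theta(a,b)$. Moreover, $H$ is continuous, and for $\theta>a$ it increases strictly to $\infty$ with $b$. This proves (a). Integrating (8) against the law of $Y_u(s_0)$ proves (b).

For (c), choose $b'\in(y_2,b)$ with $C\phi(b')\le\frac12$, where $C$ is the constant in (8). Then the event $Y(s)>b'$ contributes at most half of (7), so
$$P_y\{\tau>s,\ Y(s)\le b'\}\ge\frac{\phi(y_2)}{2\phi(a)}\,e^{-\theta s}\qquad(y\in G,\ s\ge1).$$
Choose $\delta>0$ with $b'e^\delta<b$ and $y_1e^{3\delta}<y_2$, and an integer $m$ with $ae^{m\delta}\ge y_1$. With positive probability there is no driving point in $[0,m\delta]\times(0,y_1)$, while each box $((i-1)\delta,i\delta)\times(y_1,y_1e^\delta)$, $1\le i\le m$, contains one.

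On this event, start from any point of $[a,b']$. Then $a\le Y<b$ on $[0,\delta]$, $a\le Y<y_2$ on $[\delta,m\delta]$, and $Y(m\delta)\ge y_1$. The Markov property at time $L-m\delta$ gives (c). ∎

**Lemma 3.** *Suppose (S) holds.*

*(a) There is a $C$ such that $\omega_v(u,u')=0$ whenever $|u-u'|>Cv^\gamma$.*

*(b) For each $\epsilon>0$ there is a $\delta>0$ such that, for all $v\le1$, every subset of $\mathbb S$ of diameter at most $\delta v^\gamma$ is $(\epsilon,v)$-tight.*

*Proof.* By Blaschke's rolling theorem, $K$ lies in a ball of fixed radius $R$ tangent to it at $z(u)$. By (1), $|x-z(u)|^2\le2R\ell_u(x)\le Cv^{2\gamma}$ on $\mathcal C_u(v)$. The Gauss map is Lipschitz, and (a) follows.

Along any great circle, $u\mapsto\ell_u(x)$ is non-negative and has a uniformly bounded second derivative. A non-negative function $q$ on $\mathbb R$ satisfies $q'^2\le2q\sup|q''|$. Hence $\sqrt{\ell_u(x)}$ is Lipschitz in $u$, uniformly in $x\in K$.

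Let $|u-u'|\le\delta v^\gamma$ and $w=\max(V_u(x),v)$. By (1), uniformly as $w\to0$,
$$\sqrt{\ell_{u'}(x)}\le(1+o(1)+C\delta)\,\big(c_0(u)w/D\big)^\gamma .$$
Apply (1) at $u'$ and use the continuity of $c_0(\cdot)$. This gives $V_{u'}(x)\le(1+\epsilon)w$ for $w\le w_0$, provided $\delta$ and $w_0$ are small. For $w>w_0$, the same inequality follows from the uniform continuity of $V$, after decreasing $\delta$. ∎

We turn to existence. Fix $G=[y_1,y_2]$ with $0<y_1<y_2<\infty$. A *block* is a triple $(I,L,w)$, where $I\subset(0,\infty)$ is a compact interval and $L,w\ge1$, such that
$$\pi(y):=P_y\{Y\in I\text{ throughout }[0,L],\ Y(L)\in G\}\ge1/w\qquad(y\in G).$$

Take a sequence of blocks $(I_k,L_k,w_k)$, $k\ge1$, with functions $\pi_k$ and right endpoints $b_k=\max I_k$. Fix $s_0\ge1$ with $e^{s_0}>y_2$, and put $s_k=s_{k-1}+L_k$. Let $Z$ be the set of $u$ such that $Y_u(s_k)\in G$ for all $k\ge0$ and $Y_u\in I_k$ throughout $[s_{k-1},s_k]$ for all $k\ge1$. Define
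$$\rho_k(u,u')=b_k\int_{s_{k-1}}^{s_k}\omega_{b_ke^{-s}}(u,u')\,ds,\qquad
\Psi(u,u')=\inf_{k\ge0}\ w_1\cdots w_k\exp\Big(2\sum_{j>k}w_j^2\rho_j(u,u')\Big).$$
The $p$-energy of a measure is the double integral of $|u-u'|^{-p}$, this kernel being $1$ when $p=0$.

**Proposition 2.** *Let $p\ge0$, and let $\nu$ be a probability measure on $\mathbb S$ with*
$$\iint\Psi(u,u')\,|u-u'|^{-p}\,\nu(du)\,\nu(du')<\infty .$$
*Then, with positive probability, $Z\cap\operatorname{supp}\nu$ carries a non-zero measure of finite $p$-energy.*

*Proof.* Put $\xi_0(u)=1\{Y_u(s_0)\in G\}/P\{Y_u(s_0)\in G\}$. For $k\ge1$, put $\xi_k(u)=0$ if $Y_u(s_{k-1})\notin G$, and otherwise
$$\xi_k(u)=\frac{1\{Y_u\in I_k\text{ throughout }[s_{k-1},s_k],\ Y_u(s_k)\in G\}}{\pi_k(Y_u(s_{k-1}))}\le w_k .$$
Then $W_m(u)=\xi_0(u)\cdots\xi_m(u)$ has mean $1$.

Condition on all the points $(\log T_i,X_i)$ up to time $s_{k-1}$, on the event $W_{k-1}(u)W_{k-1}(u')>0$. Both $\xi_k(u)$ and $\xi_k(u')$ have conditional mean $1$. A driving point above level $b_k$ cannot affect a path that is still in $I_k$. So $\xi_k(u)$ depends only on the points in
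$$R_u=\{(s,x):s_{k-1}<s\le s_k,\ x\in\mathcal C_u(b_ke^{-s})\}.$$

The intensity of $R_u\cap R_{u'}$ is $\rho_k$. Recompute $\xi_k(u')$ using an independent copy of the points in this intersection. The result is conditionally independent of $\xi_k(u)$, and it differs from $\xi_k(u')$ with probability at most $2\rho_k$. The conditional mean of $\xi_k(u)\xi_k(u')$ is therefore at most $1+2w_k^2\rho_k$. It is also at most $w_k$. Consequently,
$$E[W_m(u)W_m(u')]\le C\Psi(u,u')\qquad\text{for all }m.$$

The random measures $W_m\,d\nu$ thus have expected mass $1$ and bounded expected $p$-energy. The squared mass of a measure is at most $2^p$ times its $p$-energy. By the Paley–Zygmund and Markov inequalities, there are $c,C$ such that, for each $m$, the mass is at least $\frac12$ and the energy at most $C$ with probability at least $c$.

With probability at least $c$ this happens for infinitely many $m$. Take a weak limit point along those $m$. It has mass at least $\frac12$, and it has finite energy by lower semicontinuity. It is carried by $Z\cap\operatorname{supp}\nu$, because the sets $\{W_m>0\}$ are compact and decrease to $Z$. ∎

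**Proposition 3.** *In the uniform case, if $\theta(a,b)<D$, then $\mathcal E(a,b)\ne\emptyset$ almost surely. Under (S), if $\theta(a,b)\le D$, then almost surely $\mathcal E(a,b)$ is dense and has dimension at least $(D-\theta(a,b))/\gamma$.*

*Proof.* For closed $A\subset\mathbb S$, consider the event that $\mathcal E(a,b)\cap A$ carries a probability measure of finite $p$-energy. It is the projection of a Borel set, and so is universally measurable. It is also invariant under finite permutations of the $X_i$. By the Hewitt–Savage law, it suffices in each case to prove positive probability.

Choose $G\subset(a,b)$. Lemma 2(a) and (c) give the following fact.

(∗) If $G\subset(a^*,b^*)$ and $\theta(a^*,b^*)<\theta'$, there is a compact interval $I\subset[a^*,b^*]\cap(0,\infty)$ such that $(I,L,e^{\theta'L})$ is a block for all large $L$.

Indeed, if $a^*=0$ we first raise it slightly, and if $b^*=\infty$ we then replace it by a large finite number. The exponent remains below $\theta'$.

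*The uniform case.* Choose $\theta(a,b)<\theta'<\sigma<D$ and a $\sigma$-diffuse $\nu$. Repeat a single block $(I,L,e^{\theta'L})$ with $I\subset[a,b]$, so that $Z\subset\mathcal E(a,b)$. Write $\bar b=\max I$.

Let $J(u,u')$ be the least $k$ with $\sum_{j>k}\rho_j\le1$, and $J=\infty$ if there is none. Then $\Psi\le Ce^{\theta'LJ}$. Splitting according to whether the overlap at time $s$ is less than $s^{-2}$, we get
$$\sum_{j>k}\rho_j(u,u')\le\frac{\bar b}{s_k}+\bar b\int_{s_k}^\infty1\{u'\in N(u,\bar be^{-s},s^{-2})\}\,ds .$$
When $s_k\ge2\bar b$, Markov's inequality and (5) yield
$$\nu\{u':J(u,u')>k\}\le C\int_{s_k}^\infty s^{4(d+1)}e^{-\sigma s}\,ds,$$
uniformly in $u$. Since $\sigma>\theta'$, the function $\Psi$ is $\nu\otimes\nu$-integrable. Apply Proposition 2 with $p=0$.

*Dimension under (S).* We may suppose $\theta(a,b)<\theta'<D$. Repeat a single block as above, and let $\nu$ be normalized surface measure. By Lemma 3(a), $\rho_j(u,u')=0$ for all $j>k$ once $|u-u'|>Ce^{-\gamma s_k}$. Taking the least such $k$ gives
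$$\Psi(u,u')\le C|u-u'|^{-\theta'/\gamma}.$$
Proposition 2 applies whenever $0\le p<d-1-\theta'/\gamma$. A set carrying a non-zero measure of finite $p$-energy has dimension at least $p$. Letting $\theta'\downarrow\theta(a,b)$ gives the bound.

*Density under (S).* Let $\theta(a,b)\le D$. For $j\ge1$, consider the interval $[a,b+1/j]$ if $b<\infty$, and $[a(1-1/j),\infty]$ if $b=\infty$. Its exponent is strictly less than $D$. By (∗), there is a block $\mathcal B_j=(I,L,w)$ with $I$ inside this interval and $w\le\frac12e^{DL}$.

List $\mathcal B_1,\mathcal B_2,\dots$ in order, repeating each finitely often. Use so many repetitions that the resulting sequence satisfies $(b_ke^{L_k})^D\le k$ for all large $k$. Since the intervals shrink to $[a,b]$, we have $Z\subset\mathcal E(a,b)$.

Let $\nu$ be normalized surface measure on any closed ball of positive radius in $\mathbb S$. By Lemma 3(a),
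$$\nu\{u':\rho_k(u,u')>0\}\le C(b_ke^{-s_{k-1}})^D\le Cke^{-Ds_k}.$$
This is summable, so for $\nu$-almost every $u'$ only finitely many $\rho_k(u,u')$ are non-zero. If the last of these has index $k$, then $\Psi\le w_1\cdots w_k\le2^{-k}e^{Ds_k}$. Hence
$$\int\Psi(u,u')\,\nu(du')\le1+C\sum_{k\ge1}k2^{-k}$$
for all $u$. By Proposition 2 and the zero–one law, $\mathcal E(a,b)$ meets the ball almost surely. A countable family of balls gives density. ∎

*Proof of Theorems 2 and 3(i).* Propositions 1 and 3 give the assertions about $\mathcal E(a,b)$. The two identities in Theorem 3(i) follow by applying them to $\mathcal E(a,\infty)$ and $\mathcal E(0,b)$ for rational $a,b>0$. Here we use $\theta(a,\infty)=a$, and the fact that $\theta(0,b)-D$ has the sign of $\beta(D)-b$. ∎

*Proof of Theorem 1.* Since $\Delta_n\to0$ almost surely, (1) gives, uniformly in $u$,
$$\frac{M_n(u)}{(c_0(u)/n)^{2\gamma}}=(1+o(1))\Big(\frac{nU_n(u)}D\Big)^{2\gamma}.$$
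By Theorem 2, almost surely $\mathcal E(D,\infty)$ and $\mathcal E(0,\beta(D))$ are dense, while $\mathcal E(a,\infty)$ and $\mathcal E(0,b)$ are empty for all rational $a>D$ and $0<b<\beta(D)$. This proves the two extremal statements. The last assertion follows from density and the continuity of $c_0(\cdot)$. ∎

**Remark.** The proof of Theorem 2 uses only the continuity of $V$, the uniform distribution of $V_u(X_1)$, and the two conclusions of Lemma 3. These also hold, with $\gamma=D=1$, for uniform points on the unit circle, where $V_u(x)$ is the angle between $u$ and $x$ divided by $\pi$.

Consider therefore a circle of length one, and the set of points that lie within distance $t/n$ of one of the first $n$ uniform points for all large $n$, where $t>0$. This set lies between $\mathcal E(0,2t-\epsilon)$ and $\mathcal E(0,2t)$ for every small $\epsilon>0$. Its dimension is thus almost surely $1-\theta(0,2t)$, which lies strictly between $0$ and $1$. This answers question (3) in Section 3 of Koivusalo, Liao and Persson (2021).

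## References

BÁRÁNY, I. AND LARMAN, D. G. (1988). Convex bodies, economic cap coverings, random polytopes. *Mathematika* **35**, 274–291.

BENJAMINI, I., PEMANTLE, R. AND PERES, Y. (1995). Martin capacity for Markov chains. *Ann. Prob.* **23**, 1332–1346.

BRÄKER, H., HSING, T. AND BINGHAM, N. H. (1998). On the Hausdorff distance between a convex set and an interior random convex hull. *Adv. Appl. Prob.* **30**, 295–316.

BRUNEL, V.-E. (2019). Uniform behaviors of random polytopes under the Hausdorff metric. *Bernoulli* **25**, 1770–1793.

DAVIS, B. (1983). On Brownian slow points. *Z. Wahrsch. verw. Gebiete* **64**, 359–367.

DÜMBGEN, L. AND WALTHER, G. (1996). Rates of convergence for random approximations of convex sets. *Adv. Appl. Prob.* **28**, 384–393.

GREENWOOD, P. AND PERKINS, E. (1983). A conditioned limit theorem for random walk and Brownian local time on square root boundaries. *Ann. Prob.* **11**, 227–261.

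HU, Z.-N., LI, B. AND WANG, Y. (2026). A note on uniform random covering problems in metric spaces. arXiv:2603.00499.

KAHANE, J.-P. (1985). *Some Random Series of Functions*, 2nd edn. Cambridge University Press.

KOIVUSALO, H., LIAO, L. AND PERSSON, T. (2021). Uniform random covering problems. arXiv:2103.01595.

PERKINS, E. (1983). On the Hausdorff dimension of the Brownian slow points. *Z. Wahrsch. verw. Gebiete* **64**, 369–399.

PROCHNO, J., SCHÜTT, C., SONNLEITNER, M. AND WERNER, E. M. (2024). Random approximation of convex bodies in Hausdorff metric. arXiv:2404.02870.

SCHÜTT, C. AND WERNER, E. (1990). The convex floating body. *Math. Scand.* **66**, 275–290.

SHEPP, L. A. (1972). Covering the circle with random arcs. *Israel J. Math.* **11**, 328–345.

SONNLEITNER, M. (2025). A limit theorem for Hausdorff approximation by random inscribed polytopes. arXiv:2508.16442.
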